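# Constant-Depth Message Passing Is Optimal Among Stable Algorithms for Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate $k$-coloring asks for an assignment of $k$ colors with few monochromatic edges. Neural solvers range from shallow message passing to encoders that see the whole graph, and it is natural to ask what the wider view can gain. We answer this question on random $d$-regular graphs, for every fixed $d$ and $k$. Call an algorithm stable if switching two random edges changes $o(n)$ of its $n$ outputs on average. We prove that the local statistics of every stable algorithm are reproduced, to any accuracy, by a message-passing network of constant depth. One such network is therefore nearly optimal among all stable algorithms, and it keeps its performance on every $d$-regular graph of large girth. The theorem places no bound on running time, covers polynomials of degree $o(n)$, and holds for every local objective. The proof studies the information that a labeling retains at infinity after percolation. We show that this information cannot vary continuously on a random graph, and that a labeling without it can be sampled locally.

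## 1 Introduction

A proper coloring of a graph gives different colors to adjacent vertices. When only $k$ colors are available, one minimizes $\mathrm{Mono}$, the fraction of monochromatic edges. Sparse random graphs are a standard test for this problem. For large $d$, a random $d$-regular graph has chromatic number about $d/(2\log d)$ [8], while local algorithms need twice as many colors [19].

Le, Zhao and Weber [16] train graph neural networks (GNNs) for approximate coloring with a contrastive loss, whose minimizers place the color classes on orthogonal lines. In their experiments, shallow message-passing encoders are competitive with encoders that use global attention, and they transfer to much larger graphs. They leave a theory of generalization for specific graph families to future work. On random graphs, such a theory has to say whether a network of fixed depth loses anything to a model whose reach grows with the input.

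Some restriction on the competing model is necessary, since exhaustive search beats local algorithms. We impose only *stability*: changing two edges should not typically change a positive fraction of the output. Under this restriction, nothing is lost.

### 1.1 Contribution of this paper

We study the following question.

> On a sparse random graph, can any stable algorithm, with unlimited time and a view of the whole graph, color better than a GNN of constant depth?

The answer is no, and it has three parts.

1. The output of a stable algorithm has the local statistics of a limit of local algorithms (Theorem 1). Hence one GNN, with orthogonal prototypes as outputs, is nearly optimal at all large sizes (Corollary 1). The competitors include networks of logarithmic depth and polynomials of degree $o(n)$ (Corollary 2).
2. We attach to a labeling its *tail*, the information visible arbitrarily far away in a percolation cluster. Given the tail, the labeling can be resampled locally with full entropy (Theorem 2).
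3. On a random graph, exchangeable copies of a labeling have tails that are either equal or far apart (Theorem 3). It follows that the outputs of stable algorithms have trivial tails (Theorem 4).

### 1.2 Related works

Gamarnik and Sudan [13] and Rahman and Virág [19] proved limits of local algorithms on sparse random graphs, and Gamarnik [11] applied such limits to GNNs. Overlap gap arguments extend them to stable algorithms and low-degree polynomials [12, 20], and give sharp thresholds in mean-field spin glasses [14]. These results treat particular problems, and they meet the performance of algorithms in a large-degree or mean-field limit. Montanari and Wein [18] proved an equivalence between message passing and polynomials of constant degree for rank-one estimation. Theorem 1 compares the two classes directly, at every fixed degree and for all sublinear sensitivities, without computing a threshold.

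The proof uses several earlier ideas.

- The entropy functional and its Markov approximations are Bowen's [3, 4]. Its counting bound on random regular graphs appears in [2].
- The quantity $\Sigma$ in Appendix C is a conditional form of the cluster complexity that Mézard and Montanari [17] related to tree reconstruction.
- Sampling by inserting edges and repairing locally goes back to Efthymiou [6]. Galanis and Zhang [9] sample colorings in the non-reconstruction regime.
- El Alaoui, Montanari and Sellke [7] used shattering to obstruct stable samplers.
- The variance bound (7) is a standard sparse reconstruction estimate [10].
- Following an algorithm along a path that survives with probability $e^{-o(n)}$ is an idea of Huang and Sellke [15].

## 2 Setup

Fix $d\ge3$ and $k\ge2$. Let $G$ be the random $d$-regular multigraph given by a uniform perfect matching of $dn$ half-edges. It is simple with probability bounded away from zero. Sequences may be indexed by any infinite set of values of $n$.

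**Stable algorithms.** An algorithm $A$ maps $G$ and an independent seed to a labeling in $[k]^n$. A *switching* $G'$ of $G$ exchanges two uniformly random half-edges. Using the same seed on both graphs, put
$$\operatorname{sens}(A)=\mathbb E\,\#\{v:A(G)_v\ne A(G')_v\}.$$
A sequence $A_n$ is *stable* if $\operatorname{sens}(A_n)=o(n)$.

**Local statistics.** For a labeling $x$, let $\operatorname{stat}(G,x)$ be the law of the labeled universal cover seen from a uniform vertex. This is an automorphism-invariant law on labelings of the $d$-regular tree $T_d$. Such laws form a compact space, and we fix a metric $\operatorname{dist}$ for weak convergence.

A *local algorithm* labels each vertex by a fixed function of the i.i.d. seeds in a ball of fixed radius. Let $\mathrm{Loc}$ be the closure of the set of laws that local algorithms produce on $T_d$.

**Percolation and tails.** Fix $\theta,t\in(0,1)$. At each vertex of $T_d$, number the half-edges by independent uniform *ports*. Keep each edge with probability $\theta$, and let $\mathbb T$ be the component of the root $o$, with its ports. Give its edges i.i.d. uniform marks $U_e\in[0,1]$. An edge is *$u$-open* if $U_e\le u$, and *open* means $t$-open unless stated otherwise. For an edge $xy$, let $L_{xy}$ be the open cluster of $x$ after $xy$ is deleted.

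Let $z$ have an invariant law $\mu$, independently of these choices. The *tail* of a vertex set $C$ is
$$\bigcap_r\sigma\big(\mathbb T,\ U,\ z\text{ on the part of }C\text{ at distance at least }r\text{ from }o\big).$$
Write $\tau_v$ for the tail of the open cluster of $v$, and $T_{xy}$ for the tail of $L_{xy}$. These are countably generated modulo null sets, so we treat them as random variables. The tail is *trivial* if $\tau_o$ is a function of $(\mathbb T,U)$.

We say that $\mu$ has *finite information* if, given $\mathbb T$, the labels on the two sides of an edge of $\mathbb T$ have finite expected mutual information. The *resampled labeling* $z^\circ$ is obtained by redrawing $z$ independently on each open cluster, from its conditional law given the tail of that cluster. It has the same tails as $z$.

**Bethe entropy.** For a quantity attached to edges, write $\langle\varphi_e\rangle=\frac12\mathbb E\sum_{e\ni o}\varphi_e$. Let $Y$ be a labeling and let an *environment* be given, that is, side information containing the tree and its open edges. Let $B_v$ be the radius-$R$ ball about $v$ in its open cluster, and put $B_{xy}=B_x\cap B_y$. With entropies computed under the conditional law given the environment, define
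$$F_R=\mathbb E H(Y_{B_o})-\big\langle 1_{e\text{ open}}\,H(Y_{B_e})\big\rangle,\qquad f=\lim_{R\to\infty}F_R .$$
The limit exists by Lemma 1. Let $f^\circ$ be its value for $Y=z^\circ$ when the environment consists of all the tails.

## 3 Optimality of message passing among stable algorithms

The proofs for this section are in Appendix D.

**Theorem 1.** *For every $d,k$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\operatorname{sens}(A)\le\delta n$, then*
$$\mathbb P\Big(\operatorname{dist}\big(\operatorname{stat}(G,A(G)),\mathrm{Loc}\big)>\varepsilon\Big)\le\varepsilon .$$

The theorem does not mention an objective, so it applies equally to cuts, bisections and independent sets. For coloring it gives the following.

**Corollary 1.** *For every $d,k$ and $\varepsilon>0$ there is a message-passing GNN with i.i.d. random features, whose outputs are $k$ orthonormal prototypes, with the following property. For every $d$-regular graph $G_0$ of sufficiently large girth and every stable sequence $A_n$,*
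$$\mathbb E\,\mathrm{Mono}(\text{GNN on }G_0)\le\liminf_n\mathbb E\,\mathrm{Mono}(A_n\text{ on }G)+\varepsilon .$$

**Corollary 2.** *The following algorithms are stable, so Theorem 1 and Corollary 1 apply to them.*

1. *Message passing of depth $\log_{d-1}n-\omega(1)$, with any width and with node identifiers.*
2. *Any encoder $\psi(G)\in(\mathbb R^m)^n$ with $\mathbb E\|\psi(G)-\psi(G')\|^2=o(n)$, followed by drawing each color from a fixed Lipschitz function of $\psi(G)_v$.*
3. *Polynomials $\psi$ of degree $o(n)$ in the adjacency matrix with $\mathbb E\|\psi\|^2=O(n)$, rounded in the same way.*

Thus every bound on the limiting performance of local algorithms on $T_d$ holds for these classes with the same constant.

## 4 Local sampling given the tail

The tail is the only part of a labeling that a local algorithm may be unable to produce. A *model* of $\mu$ is a sequence $(\Gamma_n,x_n)$ of labeled $n$-vertex graphs with ports that converges locally to $(\mathbb T,z)$.

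**Theorem 2.** *Suppose $\mu$ has finite information. There are randomized rules $\Phi_j$, each of finite radius and with input $(\mathbb T,U,z)$, such that:*

1. *on every ball, the conditional law of the output given the input converges in probability to that of $z^\circ$;*
2. *for every model, $\liminf_j\liminf_n\frac1nH\big(\Phi_j(\Gamma_n,U,x_n)\mid U\big)\ge f^\circ$.*

*If the tail is trivial, the rules do not read $z$.*

Each vertex keeps many candidate neighborhoods. Edges are inserted one at a time, and candidates are paired across each new edge and repaired nearby. Weak dependence at long range lets almost every candidate be paired with the one of the same index. The proof is in Appendix B.

## 5 Isolation of tails

Let $g_1,g_2,\dots$ be dense in $L^1$ among the $[-1,1]$-valued functions of $\tau_o$ and a uniform port at $o$. For two labelings of $\mathbb T$, each distributed as $z$ and jointly independent of $U$, put
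$$\Delta(z,z')=\sum_i2^{-i}\,\mathbb E|g_i(z,U)-g_i(z',U)| .$$
Appendix A defines sets $\mathcal T_n$ of *typical* graphs, with $\mathbb P(G\in\mathcal T_n)\to1$. A sequence $z^1,z^2,\dots$ of labelings of $\mathbb T$ is *realizable* if each $(\mathbb T,z^1,\dots,z^K)$ is a local limit of labeled spanning subgraphs of typical graphs.

**Theorem 3.** *Suppose $\mu$ has finite information. There is $\iota_0>0$ with the following property. If $z^1,z^2,\dots$ is realizable and exchangeable given $\mathbb T$, and each $(\mathbb T,z^a)$ has the law of $(\mathbb T,z)$, then $\Delta(z^1,z^2)\notin(0,\iota_0)$.*

Nearby tails must have enough entropy to satisfy the constraints on the closed edges. But if they are very close, they differ essentially on a sparse set. Sparse sets in a random graph are almost forests, and they carry too little entropy. The proof is in Appendix C.

## 6 Stable algorithms have trivial tails

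**Theorem 4.** *Let $A_n$ be stable, and let $\mu$ lie in the support of a subsequential limit in law of $\operatorname{stat}(G,A_n(G))$. For all $\theta,t\in(0,1)$, the law $\mu$ has finite information and trivial tail.*

We rewire the edges that percolation deletes, one switching at a time. By stability and Theorem 3, the tail can reach only $e^{o(n)}$ essentially different values. That is too few for it to be correlated with the new edges. The proof is in Appendix D.

## 7 Discussion and Conclusion

On random regular graphs, constant-depth message passing attains every local statistic that a stable algorithm attains. An architecture can improve on it by a constant only if a single switching changes, on average, a positive fraction of its output.

**Limitations and future work.** The proof uses compactness and gives no explicit depth. It shows that a nearly optimal network exists, but not that training finds it. Theorem 1 concerns random regular graphs and does not apply to the real-world benchmarks of [16]. Explicit rates and other degree distributions are natural next questions.

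## A Short preliminaries on entropy on trees

Below, $C$ denotes a constant depending only on $d$. All random trees, with their labels and environments, are unimodular. Sums over neighbors can therefore be exchanged by mass transport.

**Total correlation.** For $X=(X_0,\dots,X_m)$, let $\mathrm{TC}(X)$ be the relative entropy of the joint law with respect to the product of the marginals. The chain rule gives
$$\max_iI(X_i;X_{-i})\le\mathrm{TC}(X)\le\sum_{i\ge1}I(X_i;X_{-i}).\tag{1}$$
If each $S_i$ is a function of $X_i$, it also gives
$$\mathrm{TC}(X)=\mathrm{TC}(S)+\sum_iI(X_i;S_{-i}\mid S_i)+\mathrm{TC}(X\mid S).\tag{2}$$
Relative entropy converges along increasing $\sigma$-fields. If finite, it also converges along decreasing ones.

**Joining tails.** For finitely many independent families, the tail of the union is the join of the tails. This persists under an absolutely continuous change of measure. So by (1), finite information implies that, almost surely,
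$$\tau_v=\bigvee_{xv\text{ open}}T_{xv},\qquad T_{vy}=\bigvee_{xv\text{ open},\ x\ne y}T_{xv}.\tag{3}$$
In particular, $\tau_x=T_{xy}\vee T_{yx}$ when $xy$ is open.

For $e=xy$, write $L=L_{xy}$ and $L'=L_{yx}$. A subscript such as $L_{<r}$ or $L_{\ge r}$ restricts the distance from $x$, and likewise for $L'$ and $y$. For open $e$, conditionally on $(\mathbb T,U)$, equations (2) and (3) give
$$I(z_{L_{\ge r}};z_{L'_{\ge r}}\mid\tau_x)\le I(z_{L_{\ge r}};z_{L'_{\ge r}})-I(T_{xy};T_{yx})\longrightarrow0\tag{4}$$
in $L^1$.

**Typical graphs.** Label the vertices and oriented edges of $G$ from a finite alphabet. The *type* of an oriented edge is the pair of labels on its two orientations. The type of a vertex is its label together with the list of its $d$ edge types. For a law $\nu$ of vertex types, put
$$\mathfrak B(\nu)=H(\text{vertex type})-\tfrac d2H(\text{edge type}).$$
The expected number of labelings with empirical law $\nu$ is at most $n^{O(1)}e^{n\mathfrak B(\nu)}$ [2]. Indeed, the first entropy counts assignments of types to vertices, and the second gives the probability that the matching respects them.

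Markov's inequality, the usual union bound for small subgraphs, and a diagonal argument give sets $\mathcal T_n$ of probability $1-o(1)$ with two properties.

- **(T1)** Suppose $G_n\in\mathcal T_n$ carries a random labeling from a fixed alphabet that includes ports. List edge types in port order. If the empirical law converges in probability to $\nu$, then the labeling has entropy at most $n(\log d!+\mathfrak B(\nu))+o(n)$.
- **(T2)** For every $\eta>0$ there is $\zeta>0$ such that every set $X$ of at most $\zeta n$ vertices spans at most $(1+\eta)|X|+o(n)$ edges.

**Markov approximation.** Fix $Y$, an environment and $R$. On an open cluster, let $Z$ be the labeling whose patterns $Z_{B_v}$ have the laws of $Y_{B_v}$, and for which the patterns on the two sides of each edge $e$ are independent given $Z_{B_e}$. Over a finite subtree, its law is
$$\prod_vp(Z_{B_v})\Big/\prod_ep(Z_{B_e}),\tag{5}$$
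where $p$ denotes marginals of $Y$ given the environment.

**Lemma 1.**

1. *$F_R$ is nonincreasing in $R$.*
2. *Let $M_o$ be the total correlation of $Y_o$ and the $Y_{L_{xo}}$ with $xo$ open. If the last term below is finite, then*
$$f=\mathbb EH(Y_o)-\mathbb EM_o+\langle1_{e\text{ open}}\,I(Y_L;Y_{L'})\rangle .$$
3. *Suppose the environment contains edge sets $\omega^0\subset\omega^1$. Take fresh uniform marks $V_e$. At level $s$, open the edges of $\omega^0$ and the edges of $\omega^1$ with $V_e\le s$. Then*
$$F_R(s)-F_R(s')=\int_s^{s'}\big\langle1_{e\in\omega^1\setminus\omega^0}\,J^R_e(a)\big\rangle\,da,$$
*where, with $e$ declared open,*
$$J_e^R\ge I(Z_L;Z_{L'})\ge I(Y_{L_{<R}};Y_{L'_{<R}}).$$

*Proof.* Write $H(B)$ for $H(Y_B)$.

(1) Let primes denote windows of radius $R+1$. Submodularity gives
$$H(B_o')\le H(B_o)+\sum_{e\ni o\text{ open}}\big(H(B'_e)-H(B_o)\big),\qquad H(B'_{xy})\le H(B_x)+H(B_y)-H(B_{xy}).$$
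Taking expectations and combining the two gives $F_{R+1}\le F_R$.

(2) Express $H(B_o)$ and $H(B_e)$ as the sum of the entropies of their branches minus a total correlation. The branch entropies cancel by mass transport. This gives the formula for $F_R$ with all branches cut at depth $R$. Let $R\to\infty$, using (1) for integrability.

(3) Let $J_e^R$ be the increase in $\sum_vH(B_v)-\sum_{e'\text{ open}}H(B_{e'})$ when $e$ is closed. Only finitely many terms change, so Russo's formula and mass transport give the integral.

By (5), the density of $Z$ with respect to the product of the Markov approximations on $L$ and $L'$ is a ratio of finitely many factors. Each factor depends on a window where $Z$ has the law of $Y$. Hence the relative entropy equals $J_e^R$. Mutual information is at most the relative entropy with respect to any product law, which gives the first inequality. Restricting to $B_e$ gives the second. ∎

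## B Proofs for the sampling section

We first show that suitable Markov approximations of $z^\circ$ are weakly dependent at long range. We then sample them.

**Lemma 2.** *Let $(\mathcal L_s)$ and $(\mathcal L'_s)$, $s\in[0,1]$, be filtrations with $I(\mathcal L_1;\mathcal L_1')<\infty$. Put*
$$c_j=I\big(\mathcal L_{(j+1)/m};\mathcal L'_{(j+1)/m}\mid\mathcal L_{j/m},\mathcal L'_{j/m}\big).$$
*For every $\eta>0$, the fraction of $j<m$ with $mc_j>\eta$ tends to zero as $m\to\infty$.*

*Proof.* Write the joint law as $P=\Lambda Q$, where $Q$ is the product of its marginals.

First consider a law $P'=\Lambda'Q$ with $\Lambda'=a\cdot b$ bounded away from zero. Here $a,b$ are bounded finite-dimensional vectors, measurable on the two sides. Let $a_j,b_j$ be their $Q$-martingales at time $j/m$. Bounding relative entropy by $\chi^2$ gives
$$c_j(P')\le C'\,\mathbb E_Q\big[(a_{j+1}\cdot b_{j+1})(a_j\cdot b_j)-(a_{j+1}\cdot b_j)(a_j\cdot b_{j+1})\big]^2\le C''\,\mathbb E|a_{j+1}-a_j|^2\,\mathbb E|b_{j+1}-b_j|^2 .$$
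Each of the last two factors has bounded sum over $j$. So $\sum_j\sqrt{c_j(P')}=O(1)$, and the claim holds for $P'$.

In general, choose such a $P'$ at total variation distance $\epsilon$ from $P$, with $\epsilon$ small. Write
$$P=(1-\epsilon)P_0+\epsilon P_1,\qquad P'=(1-\epsilon)P_0+\epsilon P_2 .$$
Conditioning on a mixture indicator changes $c_j$ by at most the information that step $j$ reveals about that indicator. These amounts sum to at most the binary entropy $H_2(\epsilon)$. Also, (2) gives $\sum_jc_j(P_1)\le\mathrm{KL}(P_1\|Q)$. Therefore
$$\sum_j\big(c_j(P)-c_j(P')\big)^+\le2H_2(\epsilon)+\epsilon\log\tfrac1\epsilon+\mathbb E_Q\big[(\Lambda-\Lambda')^+\log^+\Lambda\big].$$
The right side does not depend on $m$. It tends to zero with $\epsilon$, because $\Lambda\log^+\Lambda$ is integrable. Markov's inequality finishes the proof. ∎

For the rest of this appendix, take $Y=z^\circ$ with all tails in the environment. Use Lemma 1(3) with $\omega^0=\emptyset$ and with $\omega^1$ the set of $t$-open edges. "Open" now refers to level $s$. Note that $F_R(s)\ge F_R(1)\ge f^\circ$.

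**Lemma 3.** *For almost every $s$ and every $\epsilon>0$, there are $r$ and arbitrarily large $R$ such that*
$$\big\langle1_{e\text{ open}}\,I(Z_{L_{\ge r}};Z_{L'_{\ge r}})\big\rangle\le\epsilon .$$

*Proof.* Write $\langle\cdot\rangle_1$ for the average restricted to $\omega^1$. Let $I_e(s)=I(Y_L;Y_{L'})$ at level $s$. It increases with $s$, and it is integrable by (2) and finite information.

Fix $s<s'$. Let $c_e$ be the mutual information of the two sides at level $s'$, given both sides at level $s$. We claim that
$$f(s)-f(s')\le(s'-s)\langle I_e(s')\rangle_1+\langle c_e\rangle_1 .\tag{6}$$
Call an edge *old* if it is open at level $s$, and *new* if it opens between $s$ and $s'$. For old $xy$, let $a_{xy}$ be the information between $Y_L$ at level $s'$ and $Y_{L'}$ at level $s$, given $Y_L$ at level $s$. By (2),
$$I_e(s')=I_e(s)+a_{xy}+a_{yx}+c_e .$$
Now apply (2) to $M_o(s')$. Take $S_0=Y_o$, restrict old branches to level $s$, and take $S_i$ trivial on new branches. Bounding the conditional total correlation by (1) gives
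$$M_o(s')\le M_o(s)+\sum_{xo\text{ old}}(a_{xo}+c_{xo})+\sum_{xo\text{ new}}I_{xo}(s').$$
Substitute both displays into Lemma 1(2). The terms $a_{xy}$ cancel, and (6) follows.

For an edge of $\omega^1$, let $\mathcal L_s$ be generated by the tree and marks on one side, the tail of that side, and its labels at level $s$. Define $\mathcal L'_s$ likewise. The trees and marks on the two sides are independent, so $I(\mathcal L_1;\mathcal L'_1)<\infty$. By (3), $\langle c_e\rangle_1$ is a constant multiple of the quantity in Lemma 2.

The functions $f(s)$ and $\langle I_e(s)\rangle_1$ are monotone. Thus Lemma 2 and (6) give $-f'(s)\le\langle I_e(s)\rangle_1$ for almost every $s$. By Lemma 1(3), Fatou's lemma and Lebesgue differentiation,
$$\liminf_R\langle J_e^R(s)\rangle_1\le\langle I_e(s)\rangle_1\quad\text{for almost every }s.$$

Fix such an $s$. For $R\ge r+\ell$, put $\epsilon_e=J_e^R-I(Y_{L_{<\ell}};Y_{L'_{<\ell}})\ge0$. Then
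$$I(Z_{L_{\ge\ell}};Z_{L'}\mid Z_{L_{<\ell}})\le\epsilon_e .$$
Apply this to each edge $e'$ that enters depth $r$ on either side of $e$. The chain rule gives
$$I(Z_{L_{\ge r}};Z_{L'_{\ge r}})\le I(Y_{L_{[r,r+\ell)}};Y_{L'_{[r,r+\ell)}})+\sum_{e'}\epsilon_{e'}.$$
By (4), the first term has small average for large $r$, uniformly in $\ell$. The second has average at most $Cd^r\langle\epsilon_e\rangle_1$. Choose $\ell$ large, and then take $R$ large along a sequence attaining the liminf. ∎

**Proof of Theorem 2.** Take $s$ near $1$, $\epsilon$ small, and $r,R$ from Lemma 3. Put $\rho=r+R$. We first describe a rule on the tree that has exact access to the environment.

*The rule.* Give each edge an independent uniform time in $[q]$. Skip an edge if another edge within distance $2\rho+4$ has the same time. Process the other open edges in order of time. Simultaneous steps then touch disjoint sets of vertices.

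Each vertex $v$ starts with $N$ independent patterns drawn from the law of $Z_{B_v}$. Each processed edge receives a permutation of $[N]$. These permutations define an $N$-sheeted cover of the processed forest.

To process $e=xy$, let $D$ be the set of vertices within distance $\rho$ of $x$ or $y$ in the processed forest. In the sheet through $(x,i)$, let $a_i$ list the patterns at distance $\rho+1$ from $x$. Define $b_i$ in the same way from $(y,i)$.

Under $Z$, the corresponding pair $(a,b)$ has a law $\Lambda Q$, where $Q$ is the product of its marginals. Let $\beta$ be the total variation distance between $\Lambda Q$ and $Q$. The variables $a$ and $b$ are functions of $Z_{L_{\ge r}}$ and $Z_{L'_{\ge r}}$. So the average of $I(a;b)$ over processed edges is at most $\epsilon$, and $\beta^2\le I(a;b)$. Do the following.

1. Accept each $i$ with probability $\min(1,\Lambda(a_i,b_i))$, and set $\pi(i)=i$ for accepted $i$.
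2. Among contingency tables whose margins are those of the rejected $a_i$ and $b_i$, choose one closest to $N(\Lambda-1)^+Q$. Permute the rejected indices uniformly subject to this table.
3. In each joined sheet, redraw the patterns over $D$ from their law under $Z$ given $(a_i,b_{\pi(i)})$. Use a fixed default if this pair has probability zero.

At the end, $v$ outputs the label that its first pattern assigns to $v$.

*The law.* We claim that, as $N\to\infty$, the empirical law of the sheets over any finite processed subtree converges to the law of the patterns of $Z$. Only finitely many steps affect that subtree, so we argue one step at a time.

Before $e$ is processed, the states on its two sides are independent, and each is exchangeable in the sheet index. Accepted pairs therefore have limiting empirical measure $\min(1,\Lambda)Q$, and rejected pairs have $(1-\Lambda)^+Q$. The latter has the same marginals as $(\Lambda-1)^+Q$. After step 2 the empirical law is thus $\Lambda Q$. Steps 1 and 2 read only the $a_i$ and $b_i$, so the Markov property and step 3 complete the induction.

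Moreover, $\mathbb P(\pi(1)\ne1)\le\beta+o(1)$. Fix a ball. As $s\to1$, $\epsilon\to0$ and $q,N\to\infty$, with probability tending to one all its $t$-open edges are processed and have $\pi(1)=1$. Distinct clusters are treated independently, and $Z$ has the law of $Y$ on balls of radius $R$. This gives part 1 for the exact rule.

*The entropy.* Run the same steps on a finite graph, and condition on all marks and times. Consider the entropy of all patterns given all permutations. It starts at $N\sum_vH(Z_{B_v})$. By the chain rule, a step changes it by at least
$$H(\text{new patterns over }D\mid a_\bullet,b_\bullet,\pi)-H(\text{old patterns over }D\mid a_\bullet,b_\bullet)-I(a_\bullet,b_\bullet;\pi),$$
where each term is also conditioned on the earlier permutations near $e$. This bound holds for any transition kernels that read and write the same variables, and it depends only on a local law.

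Evaluate it on the tree. By the claim and subadditivity, the first two terms together are at least
$$N\big(I(a;b)-H(Z_{B_e})\big)-o(N).$$
Here we used that the patterns on the two sides of $e$ have mutual information $H(Z_{B_e})$ under $Z$.

For the third term, compare $\pi$ with a uniform permutation of an independent $\beta$-random subset of $[N]$. Stirling's formula gives the upper bound
$$N\Big(H_2(\beta)+\mathbb E_Q\Big[(\Lambda-1)^+\log\frac{(\Lambda-1)^+}\beta\Big]\Big)+o(N)\le N\big(2H_2(\beta)+CI(a;b)\big)+o(N).$$
By Jensen's inequality, the final entropy per vertex and sheet is at least $F_R(s)-o_\epsilon(1)-o_N(1)$.

Away from skipped edges, all but an $o_N(1)$ fraction of the patterns are determined by the permutations and the central labels. So the central labels of all $N$ patterns satisfy the same bound, up to a further $o_q(1)$. By subadditivity and symmetry, the labels of index $1$ have entropy at least $f^\circ-o(1)$ per vertex.

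*Finite radius.* With all parameters fixed, the kernels are measurable functions of the input and act on finite sets. Replace them by their conditional expectations given a large ball. This preserves the symmetry of the indices, and it changes the local laws and entropy terms above by arbitrarily little. On a model, the averages of these terms converge to their values on the tree. This proves both parts. If the tail is trivial, the kernels never depend on $z$. ∎

## C Proofs for the isolation section

By de Finetti's theorem, the $z^a$ are i.i.d. given the $\sigma$-field $\mathcal F$ generated by $\mathbb T$ and their directing measure. Put $z=z^1$. The tails and $z^\circ$ are still defined from $\mu$. **In this appendix, information quantities are computed under the conditional law given $(\mathcal F,U)$**, unless stated otherwise, so they are random variables.

Let $u=(1+t)/2$. Delete an edge $xy$, and let $\widehat T_{xy}$ be the join of the tails of all open clusters inside the $u$-open cluster of $x$. By (3), $\widehat T_{xy}$ is unchanged when finitely many marks move within $[0,u]$. For $e=xy$, define
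$$I_e=I(T_{xy};T_{yx}),\qquad h_e=I(\widehat T_{xy};\widehat T_{yx})\ge I_e,\qquad h=\langle h_e\rangle .$$
Neither $I_e$ nor $h_e$ depends on $U_e$. Let $\mathrm{TC}_o$ be the total correlation of the $T_{xo}$ with $xo$ open, and put
$$\Sigma=\langle1_{e\text{ open}}\,I_e\rangle-\mathbb E\,\mathrm{TC}_o .$$

**Lemma 4.** *We have $(1-u)h\le\Sigma<\infty$. Moreover, $\Sigma\to0$ as $\Delta(z^1,z^2)\to0$, uniformly over the sequences in Theorem 3.*

*Proof.* Apply Lemma 1(3) to $Y=z^\circ$ with environment $(\mathcal F,\omega^0)$. Here $\omega^0$ is the set of open edges and $\omega^1$ is the set of all edges of $\mathbb T$. We may take $V_e=(U_e-t)/(1-t)$.

Take labeled subgraphs of typical graphs that converge to $(\mathbb T,z^1,\dots,z^K)$. Run $\Phi_j$ on each labeling, with the same $U$ and independent seeds. Label each vertex and oriented edge of the subgraph by its radius-$R$ window, showing ports, open edges and the $K$ outputs. Label the other edges by their ports.

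Apply (T1) and Theorem 2, and let $j\to\infty$. It follows that $Kf^\circ$ is at most the vertex-window entropy minus the edge-window entropy of the $K$ resampled labelings, plus a constant independent of $K$. These labelings are i.i.d. given $(\mathcal F,U)$. Dividing by $K$ and letting $K\to\infty$ therefore gives
$$f^\circ\le F_R(1).$$

For a closed edge $xy$ and $s\ge\frac12$, the labels $z^\circ$ on its two sides determine $\widehat T_{xy}$ and $\widehat T_{yx}$. An edge is closed with probability $1-t$, independently of $h_e$. So Lemma 1(3) and monotone convergence give
$$(1-u)h\le f(0)-f^\circ\le F_R(0)-f^\circ .$$
In particular, $h<\infty$.

Next we show that $f(0)-f^\circ=\Sigma$. Apply (2) to the last two terms of Lemma 1(2). Take for $S_i$ the tail of branch $i$, and take $S_0$ trivial. By (3), the middle terms for the branches are $I(z^\circ_L;T_{yx}\mid T_{xy})$, both at vertices and at edges. They are integrable: $z^\circ_L$ is independent of $\mathcal F$ given the tail of its cluster, so their means are at most the corresponding means without $\mathcal F$. They cancel by mass transport. The terms involving $Y_o$ combine with the terms conditioned on tails to give $f^\circ$. The terms involving only tails give $\Sigma$.

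Finally, let $F_R^\circ$ be the approximants of $f^\circ$. Then
$$\Sigma\le F_R(0)-f^\circ\le(F_R^\circ-f^\circ)+\mathbb E\,I(z^\circ_{B_o};\tau_o).$$
The first term depends only on $\mu,\theta,t,R$, and it is small for large $R$. Let $m(z)$ be the $\mu$-conditional law of $z_{B_o}$ given $\tau_o$. Since the $g_i$ are dense, $\mathbb E|m(z^1)-m(z^2)|\to0$ as $\Delta\to0$. So $m(z)$ is close to its conditional mean given $(\mathcal F,U)$. The second term then tends to zero by continuity of entropy. ∎

We now bound $\Sigma$ from above. Suppose $A=(A_j)$ has independent coordinates. Let $\sigma$ be an independent random index, and let $g_\sigma$ be a Hilbert-space-valued function of the coordinates in a set $S(\sigma)$. If $\mathbb P(j\in S)\le p$ for all $j$, then
$$\operatorname{Var}(\mathbb E_\sigma g_\sigma)\le p\,\mathbb E|g_\sigma|^2 .\tag{7}$$
Indeed, a nonconstant Efron–Stein component of $g_\sigma$ vanishes unless $S$ contains its index set. Apply Cauchy–Schwarz in $\sigma$ to each component.

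For a pair with law $\Lambda Q$, where $Q$ is the product of its marginals, put
$$w=\mathbb E_Q\min\{(\Lambda-1)^2,|\Lambda-1|\}.$$
Its mutual information is $I=\mathbb E_Q\phi(\Lambda)$, where $\phi(x)=x\log x-x+1\ge0$. Write $i=\log\Lambda$. Pointwise comparison gives, under the joint law,
$$w\le CI,\qquad\mathbb P(i\ge1)\le2w,\qquad I\le\mathbb E[i\,1_{i\ge1}]+Cw .\tag{8}$$

**Lemma 5.** *Let $A,B$ be finite families with $\mathrm{TC}(A),\mathrm{TC}(B),I(A;B)\le\kappa$. Let $\sigma=(S,S')$ be a pair of random index sets, independent of $(A,B)$, containing each index with probability at most $p$. Let $w_\sigma$ be the value of $w$ for $(A_S,B_{S'})$. For every $\lambda>0$,*
$$\lambda\,\mathbb Ew_\sigma\le I(A;B)+Ce^{4\lambda}\big(p\,I(A;B)+\kappa^{4/3}\big).$$

*Proof.* Norms are taken in $L^2(P_A\otimes P_B)$. Let $\Pi$ be the orthogonal projection that removes functions of $A$ alone and of $B$ alone. Put
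$$\psi_\sigma=\min(\Lambda_\sigma-1,1),\qquad\psi=\Pi\,\mathbb E_\sigma\psi_\sigma .$$
Then $\|\psi_\sigma\|^2\le w_\sigma\le CI(A;B)$ and $|\psi|\le4$. The mean of $\psi$ is $\mathbb Ew_\sigma$ under the joint law and zero under the product law. The variational formula for relative entropy gives
$$I(A;B)\ge\lambda\,\mathbb Ew_\sigma-e^{4\lambda}\|\psi\|^2 .$$
It remains to bound $\|\psi\|^2$.

Let $\alpha(a)=\mathbb E_B\psi_\sigma(a,B)^2$ and $\alpha'(b)=\mathbb E_A\psi_\sigma(A,b)^2$. Split $\psi_\sigma$ into three pieces, supported on the sets
$$\{\alpha\le\kappa^{1/3}\},\qquad\{\alpha>\kappa^{1/3}\ge\alpha'\},\qquad\{\alpha,\alpha'>\kappa^{1/3}\}.$$
By Markov's inequality, the third set has product measure at most $C\kappa^{4/3}$.

View the first piece as a function $g_\sigma(A_S)$ with values in $L^2(P_B)$. It satisfies $|g_\sigma|^2\le\kappa^{1/3}$ everywhere. Let $Q_A$ be the product of the marginals of $A$. Since $\int(\sqrt{dP_A}-\sqrt{dQ_A})^2\le\kappa$, every bounded $\varphi\ge0$ satisfies
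$$\mathbb E_{P_A}\varphi\le2\,\mathbb E_{Q_A}\varphi+2\kappa\sup\varphi,$$
and the same holds with $P_A$ and $Q_A$ exchanged. Pass to $Q_A$, apply (7), and pass back. This gives
$$\operatorname{Var}_{P_A}(\mathbb E_\sigma g_\sigma)\le4p\,\mathbb Ew_\sigma+C\kappa^{4/3}.$$
This variance bounds the squared norm of the averaged first piece after $\Pi$ is applied. The second piece is symmetric. ∎

**Lemma 6.** *There is $h_0=h_0(d,t)>0$ such that $h\le h_0$ implies $\Sigma\le\frac12(1-u)h$.*

*Proof.* We choose constants in the order $\eta,b,\lambda,\ell,\gamma_1,h_0$. Let $N_\ell$ bound the number of edges within distance $\ell$ of an edge.

*Step 1: heavy and quiet edges.* Put $\gamma_{j+1}=\eta\gamma_j/N_\ell$. For some $j\le\lceil1/\eta\rceil$, the edges with $\gamma_{j+1}\le h_e<\gamma_j$ contribute at most $\eta h$ to $h$. Call $e$ *heavy* if $h_e\ge\gamma_j$. Call it *quiet* if there is no heavy edge within distance $\ell$.

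Heavy edges have density at most $h/\gamma_j$. So the edges that are neither heavy nor quiet contribute at most
$$\eta h+\gamma_{j+1}N_\ell\,h/\gamma_j=2\eta h .$$

*Step 2: moderate likelihood ratios carry little information.* Fix $e=xy$. Condition on $\mathcal F$, on the set of $u$-open edges, and on all marks except those of the $u$-open edges in the first $\ell$ levels on each side. This fixes every $h_{e'}$, and hence whether $e$ is quiet.

Let $A$ list the tails $T_{vv'}$, where $v$ is at depth $\ell$ in the $u$-open cluster on the side of $x$, and $v'$ is its parent. Define $B$ on the side of $y$. By (3), $T_{xy}$ and $T_{yx}$ are generated by subfamilies that contain each coordinate with probability $p=(t/u)^\ell$.

We have $I(A;B)\le h_e$. By (1), Lemma 5 applies with $\kappa$ equal to the sum of $h_{e'}$ over the edges within distance $\ell$ of $e$. On quiet edges, $\kappa\le N_\ell\gamma_1$. Let $w_e$ and $i_e$ refer to the pair $(T_{xy},T_{yx})$. Averaging gives
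$$\bar w:=\langle1_{e\text{ quiet}}\,w_e\rangle\le\frac h\lambda\Big(1+Ce^{4\lambda}\big((t/u)^\ell+N_\ell(N_\ell\gamma_1)^{1/3}\big)\Big)\le\frac{2h}\lambda,$$
once $\ell$ is large and $\gamma_1$ is small.

*Step 3: sparse weights.* Define $W_e=I_e$ on open heavy edges and $W_e=i_e1_{i_e\ge1}$ on open quiet edges. Put $W_e=0$ elsewhere. By Step 1 and (8),
$$\langle1_{e\text{ open}}\,I_e\rangle\le\langle W_e\rangle+2\eta h+C\bar w .\tag{9}$$
The support of $W$ has density at most $h/\gamma_j+Ch$, which is as small as we wish if $h_0$ is small.

Each level set $\{W_e>a\}$ is a measurable function of $(\mathbb T,U,z^1,z^2,\dots)$. It can therefore be approximated by a local function of finitely many labelings, to which realizability and (T2) apply. So the density of its endpoints is at least $1-\eta$ times its own density. Integrating over $a$ gives
$$\mathbb E\max_{e\ni o}W_e\ge(1-\eta)\langle W_e\rangle .\tag{10}$$

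*Step 4: the total correlation at a vertex.* If $o$ meets a heavy edge, it meets no quiet edge. Then $\mathrm{TC}_o\ge\max_{e\ni o}W_e$ by (1).

Otherwise, let $i_o$ be the logarithm of the density that defines $\mathrm{TC}_o$. Since $\phi(x)\ge x(\log x-1)^+$, the quantity $\mathrm{TC}_o$ is at least the conditional mean of $(i_o-1)^+$.

For open $e\ni o$, equation (3) gives $i_o=i_e+i'_e$. Here $i'_e$ is the logarithm of the density that defines the total correlation of the other branches. Hence, for $b\ge1$,
$$(i_o-1)^+\ge W_e-(1+b)1_{W_e>0}-|i'_e|\,1_{i'_e<-b}.$$
For $x<e^{-b}$ we have $x|\log x|\le Cbe^{-b}\phi(x)$. So the last term has conditional mean at most $Cbe^{-b}\,\mathrm{TC}_o$. Using (1) and (8), we obtain
$$\mathbb E\,\mathrm{TC}_o\ge\mathbb E\max_{e\ni o}W_e-Cb\bar w-Cbe^{-b}h .\tag{11}$$

Combining (9), (10) and (11) gives
$$\Sigma\le\big(3\eta+Cb/\lambda+Cbe^{-b}\big)h .$$
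Choose $\eta$ small, then $b$ large, then $\lambda$ large. ∎

**Lemma 7.** *If $h=0$, then $\tau_o$ is a function of $(\mathcal F,U)$. The same holds for a single labeling with $\mathcal F=\sigma(\mathbb T)$.*

*Proof.* Let $g$ be a bounded function of $\tau_o$, minus its conditional mean given $(\mathcal F,U)$. Fix $r<\ell$. Let $\bar g$ be the average of $g$ when the marks of the $u$-open edges between depths $r$ and $\ell$ are redrawn in $[0,u]$.

By (1), the tails entering from depth $\ell$ in the $u$-open cluster of $o$ are conditionally independent. By (3) and (7),
$$\mathbb E\bar g^2\le(t/u)^{\ell-r}\,\mathbb Eg^2 .$$
Let $\varphi$ be a bounded function of $\mathcal F$, $z$ and the marks within depth $r$. Then $\mathbb Eg\varphi=\mathbb E\bar g\varphi$, which tends to zero as $\ell\to\infty$. As $r$ varies, such functions $\varphi$ are dense. So $g=0$. ∎

**Proof of Theorem 3.** If $\Delta(z^1,z^2)$ is small enough, Lemma 4 gives $h\le h_0$. Lemmas 4 and 6 then force $h=0$. By Lemma 7, the conditionally i.i.d. labelings $z^1$ and $z^2$ have the same tail. So $\Delta(z^1,z^2)=0$. ∎

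## D Proofs for the stability and optimality sections

**Proof of Theorem 4.**

*Finite information.* The law $\mu$ is a limit of labelings of typical graphs. Add uniform ports, which have entropy $n\log d!$, and apply (T1) to the radius-$R$ windows in $T_d$. The ports contribute $(|B_o|-1)\log d$ to the vertex entropy and $|B_e|\log d$ to the edge entropy. These cancel, because $|B_o|-1=\frac d2|B_e|$.

Thus $F_R\ge0$ for $z$ on the whole of $T_d$. By Lemma 1(3), the integral of $\langle I(z_L;z_{L'})\rangle$ over percolation levels in $[0,1]$ is at most $\log k$. The integrand is increasing, so it is finite at $\theta$.

*A rewiring chain.* A *state* consists of $G$, the seed, independent ports, and a subgraph $\Gamma$ that keeps each edge with probability $\theta$. Call the half-edges outside $\Gamma$ *free*, and let $\mathfrak m$ be their matching. A step exchanges two uniform free half-edges. This chain is reversible. In stationarity, a step acts on $G$ as a switching, up to $o(1)$ in total variation.

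Choose $\kappa_n\to0$ so that, with probability $1-o(1)$, a step changes at most $\kappa_nn$ outputs. Call such a step *small*.

Consider the local statistics of the output together with $\Gamma$ and the ports. Take a ball about the law in which $z\sim\mu$ is independent of these marks, with boundary of limiting probability zero. The state lies in this ball with probability bounded below, and one step leaves it with probability $o(1)$. Shrink the ball slowly, and also require $\Gamma$ to be a subgraph of a typical graph. This defines *good* states with two properties:

- a state is good with probability at least $1/n$;
- given that it is good, the next step is small and ends in a good state with probability $1-o(1)$.

The kernel restricted to small steps between good states is self-adjoint. Apply Jensen's inequality to its spectral measure. For every even $m=O(n)$, this gives
$$\mathbb P(\text{the first }m\text{ steps are small and all states are good})\ge\tfrac1n(1-o(1))^m=e^{-o(n)}.\tag{12}$$

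*Bounded local packing.* Let $g_i^{(n)}$ be the conditional expectation of $g_i$ given the ball of radius $r_n$ and the port. For labelings of $\Gamma$, define $\Delta_n$ as $\Delta$ was defined, using $g_i^{(n)}$ and averaging over half-edges and $U$. Let $r_n\to\infty$ so slowly that:

- small steps have $\Delta_n$-length $o(1)$;
- in good states, the law of the radius-$(r_n+1)$ ball is within $o(1)$ of its limit in total variation.

Let $\mathcal X$ be the set of outputs of good states with a given $\Gamma$ and given ports. Fix $0<\iota<\iota_0/8$. We claim that there is $K$, independent of $\Gamma$ and of large $n$, that bounds the size of every subset of $\mathcal X$ with pairwise distances in $[\iota,8\iota]$.

Otherwise take such subsets with sizes tending to infinity. By Ramsey's theorem and compactness, we may pass to subsets in which all increasing tuples of each fixed length have the same local limit. The limiting sequence is realizable. It is exchangeable given $\mathbb T$, by Ryll-Nardzewski's theorem. It satisfies $\Delta(z^1,z^2)\in[\iota,8\iota]$, contradicting Theorem 3.

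Take a maximal $\iota$-separated subset of $\mathcal X$ as a net. Each net point has at most $K$ net points within distance $4\iota$. On the event in (12), the path of outputs splits into $o(n)$ pieces of length at most $2\iota$. The final output is therefore within $\iota$ of one of $K^{o(n)}$ net points, and this list is determined by the initial state.

*Independence across deleted edges.* Suppose that, in the limit, $g_i$ and $g_j$ have covariance $c\ne0$ at the two ends of a deleted edge. For a labeling $x$ and free half-edges $\alpha,\alpha'$, put
$$\varphi_x(\alpha,\alpha')=\mathbb E_U\big[g_i^{(n)}(x,\alpha)\,g_j^{(n)}(x,\alpha')\big].$$
Let $S(x,\mathfrak m)$ be the average of $\varphi_x$ over matched ordered pairs, minus its average over all pairs of free half-edges. For the output of a good state, $S=c+o(1)$. Also, $S$ is Lipschitz in $x$ for $\Delta_n$, with a constant independent of $n$. Choose $\iota$ so that a move of length $\iota$ changes $S$ by at most $|c|/4$.

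Fix $x$ and a good initial state, with $m'=\Theta(n)$ deleted edges. A step removes two nearly uniform edges of $\mathfrak m$ and inserts two nearly uniform pairs. It changes $S$ by $O(1/n)$, and
$$\mathbb E[S'\mid\mathfrak m]=(1-2/m')S+O(n^{-2}).$$
Take $m$ to be a large even multiple of $n$. Azuma's inequality gives
$$\mathbb P\big(|S(x,\mathfrak m_m)|\ge|c|/2\big)\le e^{-\Omega(n)}.$$
A union bound over the $K^{o(n)}$ listed points contradicts (12). Hence all these covariances vanish, and the tails at the two ends of a deleted edge are independent.

Since $z$ is independent of the percolation, $T_{xy}$ and $T_{yx}$ are also independent for an edge of $\mathbb T$, given $(\mathbb T,U)$. This holds at every level, including $u=(1+t)/2$. The tails at level $u$ contain $\widehat T_{xy}$ and $\widehat T_{yx}$. So $h=0$ for $\mathcal F=\sigma(\mathbb T)$, and Lemma 7 shows that the tail is trivial. ∎

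**Proof of Theorem 1.** If the theorem fails for some $\varepsilon$, there is a stable sequence that violates its conclusion. A subsequential limit law of its statistics then has a support point $\mu\notin\mathrm{Loc}$.

By Theorem 4, $\mu$ has finite information and trivial tail. So the rules of Theorem 2 do not read $z$. Ports, percolation and marks can be generated from i.i.d. seeds, so these rules are local algorithms on $T_d$. On any ball whose edges are all kept and open, their output laws converge to $\mu$. Letting $\theta,t\to1$ gives $\mu\in\mathrm{Loc}$, a contradiction. ∎

**Proof of Corollary 1.** $\mathrm{Mono}$ is a continuous function of the local statistics. By Theorem 1, the liminf is at least its minimum over $\mathrm{Loc}$. Choose a local algorithm of some radius $R$ within $\varepsilon/2$ of this minimum. By martingale convergence, we may take its seeds to be finite-valued, at a further cost of $\varepsilon/2$.

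The rule is now a function of finitely many labeled trees of depth $R$. A sum-aggregation network with $R$ layers distinguishes these trees [21], with the seeds as random node features as in [1]. Its readout can send each tree to the basis vector of the required color. On a $d$-regular graph of girth greater than $2R+2$, the expected value of $\mathrm{Mono}$ equals its value on $T_d$. ∎

**Proof of Corollary 2.** In case 1, a switching affects $O((d-1)^{\text{depth}})=o(n)$ outputs.

In case 2, draw each color by inverting its distribution function at a uniform seed. By Cauchy–Schwarz, the sensitivity is
$$O\Big(\sqrt{n\,\mathbb E\|\psi(G)-\psi(G')\|^2}\Big)=o(n).$$

In case 3, let $q=o(n)$ be the degree, and expand $\psi$ in indicators of matched pairs of half-edges. Each monomial is invariant under the permutations that fix its at most $2q$ half-edges. These monomials therefore span only representations of $S_{dn}$ whose first row has length at least $dn-2q$.

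A random transposition acts on an irreducible representation by the sum of the contents of its boxes, divided by $\binom{dn}2$ [5]. Here this is $1-O(q/n)$. Hence
$$\mathbb E\|\psi(G)-\psi(G')\|^2=O(q/n)\,\mathbb E\|\psi\|^2=o(n),$$
and case 2 applies. ∎
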